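# Slow Spread in Controlled Evolutionary Dynamics on Regular Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the controlled evolutionary dynamics of Zino, Como, and Fagnani on the complete $d$-ary tree with $n$ nodes and equal link weights, for fixed $d\ge2$ and fixed evolutionary advantage $\beta\in(1/2,1)$. Let $\beta_c$ be the local survival threshold of the uncontrolled dynamics on the infinite $(d+1)$-regular tree. For $\beta<\beta_c$ and fixed $\theta\in(0,1)$, we prove that the least expected spreading time attainable with expected control cost at most $n^\theta$ is
$$\exp\Big((\kappa+o(1))\sqrt{(1-\theta)\ln n}\Big),\qquad \kappa^2=4\ln 2\cdot\log_d\frac1{d\rho^2}>0,$$
where $\rho$ is the spatial decay rate of the dynamics on the infinite tree. The lower bound holds for all feedback policies, and constant policies attain the same constant $\kappa$. For $\beta>\beta_c$, a constant control at the root achieves time $\Theta(\log n)$. Hence, the topology alone does not determine whether a network is easy to control.

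## I. Introduction

Two central questions on spreading processes are how long a mutation or an innovation needs to take over a network, and how much an external intervention can shorten this time. In evolutionary dynamics on graphs [1], a novel state competes with the original one across the links. When interactions are attached to the links, the process is the biased voter model of Williams and Bjerknes [2]. On lattices, it grows at linear speed when it survives [3]. For related update rules on finite graphs, the duration has been bounded in terms of the conductance [4] or the size [5] of the network.

Zino, Como, and Fagnani [6] added a control that introduces the novel state at a cost. They bounded the spreading time from above through the conductance profile, and from below by comparison with the dynamics in which the novel state wins every conflict ($\beta=1$). On this basis they distinguished three classes of topologies: those where constant control gives logarithmic time, those where feedback is needed for it, and those where the time is linear under any affordable policy. On a regular tree controlled at the root, their lower bounds are $O(\log n)$, while their upper bound is at least of order $n/\log n$.

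In this paper, we determine how far these bounds can be improved on complete $d$-ary trees, for fixed $d$ and $\beta$. Below a critical advantage $\beta_c$, every policy of cost $n^{o(1)}$ needs time $\exp((\kappa-o(1))\sqrt{\ln n})$, which exceeds every power of $\log n$. We identify the optimal constant $\kappa$ and obtain the whole trade-off for polynomial budgets. Above $\beta_c$, the time is logarithmic. Theorem 3 collects these results.

Two lines of earlier work are closest to ours. On infinite trees, the biased voter model has a phase in which the novel state survives but drifts to infinity; see Louidor, Tessler, and Vandenberg-Rodes [7] and the references there. We borrow the decay rate $\rho$, the borderline $d\rho^2=1$, and the outline of their basic theory from the contact process [8], [9]. The return estimate that we use above $\beta_c$ is a finite-tree form of those in [10] and [7, Lemma 3.1].

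On finite trees, the scale $\exp(\Theta(\sqrt{\log n}))$ was discovered for a different process, the frog model. Hermon [11] proved the upper bound. Hoffman, Johnson, and Junge [12] proved the lower bound at low particle density, and a fast regime at high density. Their induction combines a branching bound with a saturation bound, and is a precursor of our inequality (4). Those two papers determine neither the constant in the exponent nor the transition point.

Technically, the constant comes from one balance, which we establish from both sides. Put $\gamma=\ln(1/(d\rho^2))$. A subtree that the novel state has invaded acts as a persistent source. Chaining two such sources doubles the elapsed time $t$ and gains about $\ln t/(2\gamma)$ levels, as a second moment argument shows. Conversely, we derive a convolution inequality that accounts for all routes of the spread. It has a log-normal supersolution that allows exactly the same gain.

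Section II presents the model. Section III proves the upper and lower bounds. Section IV locates the transition and estimates the constants, and Section V discusses the consequences. Four technical lemmas are proved in the Appendix.

### A. Notation

For nonnegative functions on $\mathbb R_+$, we write $(f*g)(t)=\int_0^tf(s)g(t-s)\,ds$ and $\|f\|=\int_0^\infty f$. The positive part of $x$ is $x^+$. The letters $c,C$ denote positive constants that may change from line to line and do not depend on the size of the tree.

## II. The Model

**Graph.** We consider the complete $d$-ary tree of height $h$, with $d\ge2$ and $n=(d^{h+1}-1)/(d-1)$ nodes. Leaves have height $0$. A node is *inner* if it is neither the root nor a leaf, and $\mathcal T_x$ denotes the subtree formed by $x$ and its descendants. All links have weight $1$. The normalization used in [6] differs by a constant change of time scale.

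**Spreading mechanism.** Node $i$ has state $X_i(t)\in\{0,1\}$, where $1$ is the novel state, and $X(0)=\mathbf 0$. Each link activates at rate $1$. If its endpoints disagree, both take state $1$ with probability $\beta$, and both take state $0$ otherwise. We assume throughout that $\beta\in(1/2,1)$.

**Exogenous control.** *Seeds* arrive at node $i$ with intensity $U_i(t)\ge0$ and set its state to $1$. A *policy* is any locally integrable $U(t)$ determined by the history before time $t$. This includes the open-loop and feedback policies of [6]. The spreading time and the control cost are
$$T=\inf\{t:X(t)=\mathbf 1\},\qquad J=\int_0^T\sum_iU_i(t)\,dt .$$

**Lineages.** We use the standard graphical construction [7, Sec. 2]. Each ordered pair $(i,j)$ of neighbors carries two independent Poisson processes of marks, which we regard as located at $i$:

- *move marks*, at rate $1-\beta$, replace $X_i$ by $X_j$;
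- *branch marks*, at rate $2\beta-1$, replace $X_i$ by $\max\{X_i,X_j\}$.

A *lineage* runs backward in time. When at $i$, it must jump to $j$ at a move mark of $(i,j)$, and it may do so at a branch mark. Then $X_i(t)=1$ if and only if some lineage started from $(i,t)$ meets a seed.

The law of the marks is invariant under time reversal, so we measure time along lineages. The set $\xi_t$ of their positions is a branching-coalescing random walk, and it is never empty. Whether a lineage confined to a set of nodes exists depends only on the marks located in that set.

**Definition 1.** On the infinite $(d+1)$-regular tree $\mathbb T$, let $Q(k,t)$ be the probability that a lineage leads from $(x,0)$ to $(y,t)$, where $x$ and $y$ are at distance $k$. Define
$$\rho=\sup_{k\ge1,\ t\ge0}Q(k,t)^{1/k},\qquad \gamma=\Big(\ln\frac1{d\rho^2}\Big)^+,\qquad \kappa=2\sqrt{\frac{\gamma\ln2}{\ln d}} .$$

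Equivalently, $Q(k,t)$ is the probability that the uncontrolled dynamics on $\mathbb T$, started from one node, occupies a given node at distance $k$ at time $t$. The following facts are proved in Appendix A.

**Lemma 1.**

1. If $1/2<\beta'<\beta$, then $\rho(\beta')\le\rho(\beta)^a$ for some $a>1$.
2. We have $\rho>1/d$ and $\rho\ge\beta/(\beta+(1-\beta)d)$. Also, $\rho\le z$ for every $z\in(0,1]$ with $\beta(dz+1/z)\le(1-\beta)(d+1)$.
3. If $d\rho^2<1$, then $\|Q(k,\cdot)\|\le C(k+1)\rho^k$ for all $k\ge0$.

## III. Performance Analysis

We first bound the spreading time under constant control. We then prove a matching limitation for all policies.

### A. Performance Guarantees

A *hold* at an inner node $x$ over a time interval is the event that a lineage starts and ends the interval at $x$ without leaving $\mathcal T_x$. Let $p_r(t)$ be its probability when $x$ has height $r$ and the interval has length $t$. We start from a crude estimate, proved in Appendix B.

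**Lemma 2.** There is $c_0>0$ such that, for all sufficiently large $r<h$, we have $p_r\ge c_0$ on $[d^{4r},\exp(d^{r/2})]$.

Holds will be joined by the following events, constructed in Appendix C. Depths are measured from $v$.

**Lemma 3.** Let $0<z<\rho$. There are a constant $L$ and, for all large $k$, numbers $\pi_k>0$ and $\ell_k\in[k/L,Lk]$ with $|\ell_{k+1}-\ell_k|\le L$, having the following property. Take an inner node $v$, an inner descendant $x$ at depth $k$, a direction (up or down), and a time interval of length $\ell_k$. Then there is an event of probability $\pi_k$, called a *crossing*, such that:

1. on this event, a lineage in $\mathcal T_v$ travels between $v$ and $x$ in that direction over that interval;
2. the event depends only on the marks in that interval located at $x$ or at nodes of $\mathcal T_v$ of depth less than $k$;
3. two crossings with the same $v$, $k$, direction, and interval occur together with probability at most $Lz^{-j}\pi_k^2$, where $j$ is the depth of the last common ancestor of their lower endpoints.

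For a finite family of events $E_\omega$ of positive probability, the Cauchy–Schwarz inequality applied to $\sum_\omega\mathbb 1_{E_\omega}/\mathbb P[E_\omega]$ gives
$$\mathbb P\Big[\bigcup_\omega E_\omega\Big]\ge\frac1{\overline\Gamma},\qquad \Gamma(\omega,\omega')=\frac{\mathbb P[E_\omega\cap E_{\omega'}]}{\mathbb P[E_\omega]\,\mathbb P[E_{\omega'}]},\tag{1}$$
where $\overline\Gamma$ is the average of $\Gamma$ over all ordered pairs. The key step is that doubling the time extends a bound on holds by many levels, with no loss in the constant.

**Proposition 1.** Let $d\rho^2\le1$ and $\gamma'>\gamma$. There are $c_1\in(0,c_0]$ and $k_1$ such that the following holds for all $r\ge1$ and $k\ge k_1$ with $r+k<h$. If $p_r\ge c_1$ on an interval $[t,\bar t\,]$, then $p_{r+k}\ge c_1$ on $[2t+e^{2\gamma'k},\bar t\,]$.

*Proof.* By Lemma 1, we can choose $z\in(1/d,\rho)$ with $1<1/(dz^2)<e^{\gamma'}$. With $L$ from Lemma 3, put
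$$A=1+\frac{Ld}{dz-1},\qquad c_1=\min\Big\{c_0,\frac1{A^2+1}\Big\},\qquad S=\frac{L^2dk}{c_1^2(dz^2)^k},\qquad N=\lceil S^2\rceil .$$
For large $k$ we have $(2N+2)\ell_k\le e^{2\gamma'k}$. Fix $s\in[2t+e^{2\gamma'k},\bar t\,]$ and a node $v$ of height $r+k$.

Consider triples $\omega=(x,y,m)$. Here $x$ and $y$ have depth $k$ and descend from the first and the second child of $v$, respectively, and $m\in\{0,\dots,N-1\}$. Put $a=t+(2m+1)\ell_k$, and let $E_\omega$ be the intersection of these events:

- a crossing from $v$ to $x$ over $(0,\ell_k]$;
- a hold at $x$ over $(\ell_k,a]$;
- a crossing from $x$ to $v$ over $(a,a+\ell_k]$;
- a crossing from $v$ to $y$ over $(a+\ell_k,a+2\ell_k]$;
- a hold at $y$ over $(a+2\ell_k,s-\ell_k]$;
- a crossing from $y$ to $v$ over $(s-\ell_k,s]$.

The six events are independent, and together they give a hold at $v$ of length $s$. The two holds have lengths in $[t,\bar t\,]$, so each has probability at least $c_1$.

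Take a second triple $\omega'=(x',y',m')$. Let $j$ and $j'$ be the depths of the last common ancestors of $x,x'$ and of $y,y'$. To bound $\mathbb P[E_\omega\cap E_{\omega'}]$, discard both holds at $x$ if $x=x'$, and both holds at $y$ if $y=y'$. Each remaining hold uses a subtree on which the other triple does not depend, so it is independent of all the other remaining events. The first crossings of the two triples are simultaneous, and so are the last ones. The middle crossings are simultaneous in pairs if $m=m'$, and use disjoint intervals otherwise. Therefore
$$\Gamma(\omega,\omega')\le c_1^{-2\mathbb 1[j=k]}\;c_1^{-2\mathbb 1[j'=k]}\;\big(L^2z^{-j-j'}\big)^{1+\mathbb 1[m=m']} .$$

For uniformly chosen triples, $j$, $j'$, and $(m,m')$ are independent, and $j=i$ has probability at most $d^{1-i}$ for $1\le i\le k$. The average of $c_1^{-2\mathbb 1[j=k]}Lz^{-j}$ is thus at most
$$Ld\sum_{i\ge1}(dz)^{-i}+Ld\,c_1^{-2}(dz)^{-k}\le A$$
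for large $k$. The average of $c_1^{-2}L^2z^{-2j}$ is at most $S$. Hence $\overline\Gamma\le A^2+S^2/N\le A^2+1$, and (1) gives $p_{r+k}(s)\ge c_1$. ∎

The next lemma, proved in Appendix D, turns holds into complete spread.

**Lemma 4.** For all $p\in(0,1)$ and $u>0$ there are constants $\tau_0$ and $C$ with the following property. Let $\tau\ge\tau_0$ and $1\le r_0\le H\le h$ be integers such that $p_r\ge p$ on $[\tau,2\tau]$ for all $r_0\le r<H$. Then constant control at rate $u$ on every node of height at least $H$ gives
$$\mathbb E[T]\le Ch\,(\tau+e^{Cr_0}).$$

**Theorem 1.** Fix $\theta\in[0,1)$ and $u>0$. Apply constant control at rate $u$ on every node of height at least $H=\lceil(1-\theta)h\rceil$. Then, as $h\to\infty$,
$$\ln\mathbb E[T]\le(\kappa+o(1))\sqrt{(1-\theta)\ln n},\qquad \mathbb E[J]\le n^{\theta+o(1)} .$$
If $d\rho^2>1$, then moreover $\mathbb E[T]=O(\log n)$.

*Proof.* At most $2n^\theta$ nodes are controlled, so $\mathbb E[J]\le2un^\theta\,\mathbb E[T]$. It suffices to bound the time.

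Suppose first that $d\rho^2\le1$, and fix $\gamma'>\gamma$. Put $r_0=\lceil h^{1/4}\rceil$ and $j_0=\lceil4(r_0+k_1)\log_2d\rceil$, and define
$$R_{j_0}=r_0+k_1,\qquad R_{j+1}=R_j+\Big\lfloor\frac{j\ln2}{2\gamma'}\Big\rfloor .$$
We claim that, for large $h$ and all $j\ge j_0$,
$$p_r\ge c_1\ \text{ on }[j2^j,e^h]\qquad\text{whenever } r_0\le r\le R_j,\ r<h.\tag{2}$$
For $j=j_0$, this follows from Lemma 2. For the inductive step, only $r\in(R_j,R_{j+1}]$ needs attention. Let $k=\max\{k_1,r-R_j\}$. Then $r_0\le r-k\le R_j$ and $e^{2\gamma'k}\le2^j$. Since $2j2^j+2^j\le(j+1)2^{j+1}$, Proposition 1 completes the step.

As $j_0=O(h^{1/4})$, we have $R_j\ge H$ for some $j=(1+o(1))\sqrt{4\gamma'H/\ln2}$. By (2), Lemma 4 applies with $\tau=j2^j$ and gives
$$\ln\mathbb E[T]\le(2+o(1))\sqrt{\gamma'H\ln2}.$$
Letting $\gamma'\downarrow\gamma$ proves the bound.

Suppose now that $d\rho^2>1$, and choose $z\in(d^{-1/2},\rho)$. Let $v$ be an inner node of height $r>k$. For each descendant $x$ at depth $k$, let $E_x$ be a crossing from $v$ to $x$ followed immediately by a crossing back. Then $\overline\Gamma\le L^2\sum_{j\ge0}(dz^2)^{-j}<\infty$, so $p_r(2\ell_k)\ge c$ by (1). The increments of $\ell_k$ are bounded, and a lineage stays put for a time $t$ with probability at least $e^{-(d+1)t}$. Hence there is $p>0$ such that
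$$p_r(s)\ge p\qquad\text{for all large $s$ and all } Ls<r<h.\tag{3}$$
Lemma 4 now applies with constant $\tau$ and $r_0$, and gives $\mathbb E[T]=O(h)$. ∎

### B. Fundamental Performance Limitation

We now show that lineages cannot climb faster than the preceding construction allows.

**Proposition 2.** Let $0<\gamma'<\gamma$ and $t_r=\exp(2\sqrt{\gamma'r\ln2})$. The probability that some lineage from a given leaf reaches height $r$ by time $t_r$ tends to $0$ as $r\to\infty$, uniformly in $h\ge r$.

*Proof.* Fix $\gamma''\in(\gamma',\gamma)$. For an integer $b\ge2$, define
$$g(s)=Q(b-1,s),\qquad D(s)=\sum_{i=0}^{b-1}d^{\,b+i}\,Q(b-1+2i,s),\qquad q=8\|g\|\|D\| .$$
Since $d\rho^2<1$, Lemma 1 gives $\|g\|\le Cb\rho^b$ and $\|D\|\le Cb(d\rho)^b$. We fix $b$ so large that $\|g\|\le1/8$ and $q\le e^{-\gamma''b}$.

*Step 1: a convolution inequality.* Let $(j+1)b\le h$. For a node $x$ of height $jb$, let $x^*$ be its ancestor of height $(j+1)b-1$. Let $f_j(s)$ be the probability that a lineage leads from $(x,0)$ to $(x^*,s)$ inside $\mathcal T_{x^*}$. We claim that, for $j\ge1$,
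$$f_j\le\min\{1,\ g+D*f_{j-1}*f_j\}.\tag{4}$$

Before it visits height $(j-1)b$, such a lineage uses only nodes of degree $d+1$, so this part of it can be embedded in $\mathbb T$. In particular, lineages that never visit height $(j-1)b$ contribute at most $g(s)$. Any other lineage has three consecutive parts.

1. It first reaches height $(j-1)b$ at a node $y$, through a mark at some time $s_1$. If the last common ancestor of $x$ and $y$ is $i$ levels above $x$, then $0\le i<b$, and the parent of $y$ is at distance $b-1+2i$ from $x$. There are at most $d^{b+i}$ such nodes $y$.
2. It stays in $\mathcal T_{y^*}$ until, at some time $s_2$, a mark takes it from $y^*$ to the parent $x'$ of $y^*$.
3. It goes from $(x',s_2)$ to $(x^*,s)$ inside $\mathcal T_{x^*}$. Here $x'$ has height $jb$.

The three parts use disjoint time intervals, and marks on a directed link have total rate $\beta\le1$. By the Mecke formula for Poisson processes, the expected number of pairs of marks admitting these three parts is at most
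$$\iint_{0<s_1<s_2<s}D(s_1)\,f_{j-1}(s_2-s_1)\,f_j(s-s_2)\,ds_1\,ds_2 .$$
This proves (4).

*Step 2: a supersolution.* Let $G$ be the solution of $G=g+D*G*G$ obtained by monotone iteration from $0$. Since $4\|g\|\|D\|\le1$, every iterate has integral at most $2\|g\|$. Hence $\|G\|\le2\|g\|\le1/4$.

For $\lambda>0$, consider the increasing function
$$\psi(s)=\exp\Big(\frac{\ln^2(\lambda s+e)}{4\ln2}\Big)\ge1 .$$
Its logarithm is concave, so $(\psi*\psi)(s)\le s\,\psi(s/2)^2$. With $y=\lambda s$,
$$\ln\frac{\psi(s)^2}{\psi(s/2)^2}=\frac{\ln^2(y+e)-\ln^2(y/2+e)}{2\ln2}=\ln y+O(1)\qquad(y\to\infty).$$
Therefore $\psi*\psi\le(C/\lambda)\psi^2$ on $\mathbb R_+$, with an absolute constant $C$. We fix $\lambda$ so large that $\psi*\psi\le4\|g\|\psi^2$.

Put $F_j=G+q^j\psi$. Since $\psi$ is increasing and $q\le1$,
$$\begin{aligned}g+D*F_{j-1}*F_j&=G+(q^{j-1}+q^j)\,D*G*\psi+q^{2j-1}D*\psi*\psi\\&\le G+\tfrac12\,q^j\psi+\tfrac12\,(q^j\psi)^2 .\end{aligned}$$
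Where $q^j\psi\le1$, the right-hand side is at most $F_j$. Elsewhere, $F_j\ge1$. Thus
$$\min\{1,\ g+D*F_{j-1}*F_j\}\le F_j.\tag{5}$$

We deduce by induction that $f_j\le F_j$. Clearly $f_0\le1\le F_0$. If $f_{j-1}\le F_{j-1}$, then (5) remains true with $f_{j-1}$ in place of $F_{j-1}$. Comparing it with (4), we find that the bounded function $\Delta=(f_j-F_j)^+$ satisfies
$$\Delta(s)\le(D*f_{j-1}*\Delta)(s)\le\|D\|\int_0^s\Delta .$$
Gronwall's inequality gives $\Delta=0$.

*Step 3: climbing.* Let $N_j$ count the marks in $[0,t_r]$ through which some lineage from the leaf makes its own first visit to height $jb$. These marks all lie on one directed link, so $\mathbb E[N_j]\le t_r$. The strong Markov property at these marks gives
$$\mathbb E[N_{j+1}]\le\mathbb E[N_j]\int_0^{t_r}f_j .$$
Fix $\delta\in(\gamma'/\gamma'',1)$. We have $\ln\psi(t_r)=(1+o(1))\gamma'r$. Hence, for large $r$ and $j\ge\delta r/b$,
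$$\int_0^{t_r}f_j\le\frac14+t_r\,e^{-\gamma''\delta r}\,\psi(t_r)\le\frac12 .$$
The probability in the statement is therefore at most $\mathbb E[N_{\lfloor r/b\rfloor}]\le t_r\,2^{\,2-(1-\delta)r/b}$, which tends to $0$. ∎

**Theorem 2.** Let $d\rho^2<1$, $\varepsilon>0$, and $1\le\bar J=o(n)$. Uniformly over all policies with $\mathbb E[J]\le\bar J$,
$$\mathbb P\Big[\ln T\le(\kappa-\varepsilon)\sqrt{\ln(n/\bar J)}\Big]\longrightarrow0\qquad(h\to\infty).$$

*Proof.* Switch the control off at time $T$, so that the expected number of seeds is $\mathbb E[J]$. Fix $\delta\in(0,1)$ and $\gamma'\in(0,\gamma)$, and put $r=\lfloor(1-\delta)\log_d(n/\bar J)\rfloor$. Choose one leaf in each of the $d^{h-r}$ subtrees of height $r$.

If $T\le t_r$, then for each of these subtrees, either it has received a seed, or a lineage traced back from its chosen leaf at time $t_r$ reaches height $r$. Averaging over the subtrees and using Proposition 2, we get
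$$\mathbb P[T\le t_r]\le\bar J\,d^{\,r-h}+o(1)\le2(n/\bar J)^{-\delta}+o(1)\to0 .$$
The claim follows by taking $\delta$ small and $\gamma'$ close to $\gamma$. ∎

**Remark 1.** The proof uses only the expected number of seeds. The same bound thus holds for a controller that knows all future interactions and pays one unit per seed.

## IV. Slow and Fast Regimes

Define $\beta_c=\sup\{\beta\in(1/2,1):d\rho(\beta)^2<1\}$. The uncontrolled dynamics on $\mathbb T$, started from one node, *survives locally* if, with positive probability, that node is in the novel state at arbitrarily large times.

**Theorem 3.** For every $d\ge2$, the number $\beta_c$ is the local survival threshold on $\mathbb T$, and
$$\frac12<\frac{d+1}{(\sqrt d+1)^2}\le\beta_c\le\frac d{d+\sqrt d-1}<1.\tag{6}$$
For fixed $d$ and $\beta$, the following hold as $h\to\infty$.

1. If $1/2<\beta<\beta_c$, then $\kappa>0$ and, for every fixed $\theta\in(0,1)$,
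$$\inf\big\{\mathbb E[T]:\mathbb E[J]\le n^\theta\big\}=\exp\Big((\kappa+o(1))\sqrt{(1-\theta)\ln n}\Big).$$
This holds whether the infimum is over all policies or over constant ones. Control of the root alone, at any fixed positive rate, gives $\ln\mathbb E[T]\sim\kappa\sqrt{\ln n}$, and no policy of expected cost $n^{o(1)}$ achieves a smaller constant.
2. If $\beta_c<\beta<1$, then control of the root alone, at any fixed positive rate, gives $\mathbb E[T]=\Theta(\log n)$.

*Proof.* If $\beta<(d+1)/(\sqrt d+1)^2$, the upper bound in Lemma 1(2) applies with some $z<d^{-1/2}$. If $\beta>d/(d+\sqrt d-1)$, the lower bound there gives $\rho>d^{-1/2}$. This proves (6).

By Lemma 1(1), $\rho$ is nondecreasing, so $d\rho^2<1$ for $\beta<\beta_c$. Item 1 then follows from Theorem 2 and Theorem 1. We apply the latter with exponents $\theta'\uparrow\theta$ for the infimum, and with exponent $0$ for control of the root.

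If $\beta>\beta'>\beta_c$, then $\rho(\beta)\ge\rho(\beta')^{1/a}\ge d^{-1/(2a)}>d^{-1/2}$. Theorem 1 gives the upper bound in item 2. The lower bound is [6, Corollary 3], which for one controlled node and maximum degree $d+1$ yields $\mathbb E[T]\ge(\ln n)/(d+1)$.

Finally, for $\beta<\beta_c$, Lemma 1(3) shows that the starting node of $\mathbb T$ spends a finite expected time in the novel state. Its flip rate is bounded, so there is no local survival. For $\beta>\beta_c$, (3) gives $Q(0,s)\ge p$ for all large $s$, which implies local survival. ∎

As a bound on the local survival threshold, the lower bound in (6) was already known [7, Proposition 1.1].

**Remark 2.** We have no closed form for $\rho$, but Lemma 1 brackets it explicitly. For example, $d=50$ and $\beta=0.7$ give $1.19\le\kappa\le1.28$. For fixed $\beta$ and $d\to\infty$, the two bounds give
$$\gamma=\ln d-2\ln\frac\beta{1-\beta}+O(1/d).$$
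We always have $\kappa<2\sqrt{\ln2}$. This value is approached as $d\to\infty$ with $\beta$ fixed, and also as $\beta\downarrow1/2$ with $d$ fixed.

## V. Discussion and Conclusion

Our results have three consequences for the bounds and the classification in [6].

a) **Comparison with $\beta=1$ can lose a superpolylogarithmic factor.** At $\beta=1$, root control spreads in time $O(\log n)$, by Theorem 3 and monotonicity in $\beta$. For $\beta<\beta_c$, any lower bound for this policy obtained through that comparison is too small by a factor of at least $\exp((\kappa-o(1))\sqrt{\ln n})$. By (6), for every fixed $\beta\in(1/2,1)$ this happens on some family of bounded-degree trees.

b) **The conductance profile can lose a factor $n^{1-o(1)}$.** The guarantee in [6, Corollary 1] is at least $\sum_{a<n}1/\phi(a)$, where $\phi(a)$ is the least number of links leaving a set of $a$ nodes. The first $a$ nodes in depth-first order show that $\phi(a)\le dh$. The guarantee is thus at least $(n-1)/(dh)$, whereas the true time under root control is $n^{o(1)}$.

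c) **Controllability depends on the advantage as well as on the topology.** The same trees are easy to control above $\beta_c$. Below $\beta_c$, their spreading time is neither logarithmic nor linear, and feedback does not change the leading constant in its exponent.

Our results leave open the order of the spreading time at $\beta=\beta_c$. They also do not resolve the lower-order terms in the exponent, where feedback may still give an advantage.

## Appendix

### A. Proof of Lemma 1

On $\mathbb T$, let $w_t(k)$ be the probability that $\xi$, started from one node, hits a given node at distance $k$ by time $t$. Put $w=w_\infty$. The strong Markov property gives $w_t(k)^j\le w_{jt}(jk)$. A node that is hit remains occupied for one time unit with probability at least $e^{-(d+1)}$. Therefore
$$e^{-(d+1)}w_t(k)^j\le\int_0^{jt+1}Q(jk,s)\,ds\le(jt+1)\rho^{jk}.$$
Taking $j$th roots and letting $j\to\infty$, and then $t\to\infty$, gives $w(k)\le\rho^k$. Since $Q(k,t)\le w(k)$,
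$$\rho=\sup_{k\ge1}w(k)^{1/k}.\tag{7}$$
Marks toward a given neighbor have rate $\beta$, and move marks toward the other neighbors have total rate $(1-\beta)d$. Hence
$$w(1)\ge\frac{\beta}{\beta+(1-\beta)d}\ge\frac1{d+1}.\tag{8}$$

*Item 1.* Rescale time so that move marks have rate $1$ and branch marks have rate $\mu=(2\beta-1)/(1-\beta)$. Let $\mu'<\mu$ correspond to $\beta'$. For a finite nonempty set $A$, let $f(A)$ be the probability, at parameter $\mu$, that $\xi$ started from $A$ ever hits a fixed node $y$. For $i\in A$ and a neighbor $j$ of $i$, put
$$z_{ij}=\frac{f((A\setminus\{i\})\cup\{j\})}{f(A)},\qquad Z_{ij}=\frac{f(A\cup\{j\})}{f(A)} .$$
Monotonicity gives $z_{ij}\le Z_{ij}$ and $Z_{ij}\ge1$. Also $f(A\cup\{j\})\le f(A)+f(\{j\})$ and $f(A)\ge w(1)f(\{j\})$, so $Z_{ij}\le d+2$ by (8). For $y\notin A$, the function $f$ is harmonic:
$$\sum_{i,j}\big[(z_{ij}-1)+\mu(Z_{ij}-1)\big]=0 .$$

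For $a>1$, put $\varepsilon=a(d+2)^{a-1}-1$. On $[0,d+2]$ we have $z^a-1\le(z-1)+\varepsilon(z-1)^+$. Choose $a$ so close to $1$ that $\varepsilon+(1+\varepsilon)\mu'\le\mu$. Then
$$\sum_{i,j}\big[(z_{ij}^a-1)+\mu'(Z_{ij}^a-1)\big]\le0 .$$
Thus, at parameter $\mu'$, the process $f(\xi_t)^a$ is a supermartingale until $y$ is hit, when it equals $1$. It follows that $w_{\beta'}(k)\le w_\beta(k)^a$, and (7) gives the claim.

*Item 2.* The lineage that ignores branch marks is a random walk and reaches every distance. Hence $(d+1)d^{k-1}w(k)\ge1$, so $\rho\ge1/d$ for every $\beta$. Item 1 makes this strict. The second lower bound follows from (7) and (8). Under the stated condition on $z$, the sum $\sum_{i\in\xi_t}z^{\operatorname{dist}(i,y)}$ is a supermartingale until $y$ is hit. Indeed, each occupied node occupies each neighbor at rate $\beta$ and is vacated at rate $(1-\beta)(d+1)$, and coalescence only lowers the sum. So $w(k)\le z^k$.

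*Item 3.* First, $Q(k,t)\to0$ as $t\to\infty$ for each $k$. Otherwise, with some probability $\delta>0$, a fixed node would be occupied at arbitrarily large times. On that event, Lévy's zero–one law shows that every node is hit almost surely. Then $w\ge\delta$, which contradicts (7) and $\rho<1$.

Assign integer levels to $\mathbb T$ so that each node has one neighbor one level higher and $d$ neighbors one level lower, with the starting node at level $0$. Put
$$M(t)=\mathbb E\sum_{y\in\xi_t}d^{\,\operatorname{level}(y)/2}.$$
At most $d^{k-i}$ nodes at distance $k$ are reached by $i$ steps up and $k-i$ steps down, and their total weight is at most $d^{k/2}$. Thus $M(t)\le\sum_k(k+1)d^{k/2}Q(k,t)$. Since $Q(k,t)\le\rho^k$ and $d\rho^2<1$, the function $M$ is bounded, and it tends to $0$ by dominated convergence.

The Markov property and a union bound give $M(s+t)\le M(s)M(t)$, so $M(t)\le Ce^{-ct}$. Considering the node $k$ steps above the start, we get $Q(k,t)\le\min\{\rho^k,Ce^{-ct}\}$. Integration over $t$ gives the claim. ∎

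### B. Proof of Lemma 2

Let $x$ have height $r$, and put $m=|\mathcal T_x|\le2d^r$ and $\delta=2\beta-1$. Run the uncontrolled dynamics on $\mathcal T_x$ from $\{x\}$, with the parent of $x$ frozen in state $0$. Let $Y_t$ be the set of nodes in state $1$, and let $B_t$ be the number of discordant links within $\mathcal T_x$. The graphical construction gives $p_r(t)=\mathbb P[x\in Y_t]$. If $Y_t$ is nonempty and misses $x$, then $B_t\ge1$. Hence
$$\frac d{dt}\mathbb E|Y_t|=\delta\,\mathbb E[B_t]-(1-\beta)p_r(t)\ge\delta\,\mathbb P[Y_t\ne\emptyset]-\beta\,p_r(t).\tag{9}$$

The total jump rate is at most $B_t+1\le m$. By uniformization, $\mathbb E|Y_t|=\mathbb E[\varphi(N)]$, where $N$ is Poisson with mean $mt$ and $0\le\varphi\le m$. Therefore
$$\frac d{dt}\mathbb E|Y_t|=\frac{\mathbb E[\varphi(N)(N-mt)]}t\le\frac{m^{3/2}}{\sqrt t}.\tag{10}$$

To bound the survival probability, give each node of depth $j$ the weight $1-d^{-j-1}\in[1/2,1]$, and give the parent of $x$ weight $0$. The graph Laplacian of these weights vanishes on $\mathcal T_x$ except at the leaves, where it is at least $-d^{-r}$. The total weight $\Psi$ of $Y_t$ thus has drift at least $\delta B_t/2-|Y_t|d^{-r}$. Put $\lambda=\delta/8$.

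- If $1\le|Y_t|\le\delta d^r/4$, then $B_t\ge1$, the drift of $\Psi$ is at least $\delta B_t/4$, and the jump rate is at most $2B_t$. Since $e^{-\lambda y}-1\le-\lambda y+\lambda^2$ for $|y|\le1$, the drift of $e^{-\lambda\Psi}$ is nonpositive.
- If $|Y_t|>\delta d^r/4$, the drift of $e^{-\lambda\Psi}$ is at most $me^{-\lambda^2d^r}$.

Consequently,
$$\mathbb P[Y_t=\emptyset]\le e^{-\lambda/2}+tm\,e^{-\lambda^2d^r}.$$
On the stated time interval, the last term and the right-hand side of (10) tend to $0$ uniformly as $r\to\infty$. By (9), we may take $c_0=\delta(1-e^{-\lambda/2})/2$. ∎

### C. Proof of Lemma 3

Choose $b$ and $t_*$ with $Q(b,t_*)>z^b$. Then choose an integer $R\ge b$ such that this inequality remains true for lineages confined to distance $R$ from their starting node. For $k\ge2R+1$, divide the path from $v$ to $x$ into pieces: $R$ single links at the top, then blocks of $b$ links, and between $R+1$ and $R+b$ single links at the bottom.

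Traverse the pieces in the required direction during consecutive time intervals. A single link is given one time unit. We require that exactly one mark occurs at its two endpoints in this time, and that it lies on this link in the right direction. This has a fixed probability $\eta>0$. A block is given time $t_*$, and we require a confined lineage as above. The ball involved lies in $\mathcal T_v$ at depths less than $k$, so this event has the same probability as on $\mathbb T$.

The crossing is the intersection of these independent events. Items 1 and 2 and the bounds on $\ell_k$ follow from the construction.

For item 3, consider the pieces of the second crossing whose upper endpoint has depth greater than $j+R$. They are jointly independent of the first crossing, because simultaneous pieces at these depths use disjoint subtrees. The other pieces comprise at most $2R+b$ single links and $j/b+1$ blocks, so their joint probability is at least $\eta^{2R+b}z^{j+b}$. Discarding them gives the bound. ∎

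### D. Proof of Lemma 4

Under constant control, the seeds form a stationary Poisson process independent of the marks. Thus $\mathbb P[T>t]\le\sum_i\mathbb P[S_i>t]$, where $S_i$ is the first time at which a lineage from $i$ meets a seed.

Fix an integer $b$, to be chosen below, and put $M=d^b$. Given a path from a leaf to the root, let $v_a$ be its node of height $a$. For $r_0+b+1\le a\le H$, choose a child of $v_a$ off the path, and let $\mathcal C_a$ consist of the $M$ descendants $b$ generations below that child. Call column $a$ *wet* if $\xi$ contains at least $pM/2$ nodes of $\mathcal C_a$. For $a>H$, call column $a$ wet if a seed has already been met.

We claim that, for any given $\varepsilon>0$, we can choose $b$ and $\tau_0$ so that the following holds. If column $a$ is wet at time $0$, then columns $a$ and $a+1$ are both wet at time $3\tau$ with probability at least $1-\varepsilon$. This is trivial for $a>H$. For $a\le H$, we use only lineages confined to $v_a$, $v_{a+1}$, and the subtrees of their chosen children, omitting the index $a+1$ when $a=H$.

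1. For each initially occupied $x\in\mathcal C_a$, count the integers $t\in[\tau,2\tau)$ for which there is a hold at $x$ over $(0,t]$. This count is at most $\tau$ and has mean at least $p\tau$. It is therefore at least $p\tau/2$ with probability at least $p/2$, independently for different $x$.
2. At each integer time at which a confined lineage is in $\mathcal C_a$, there is conditional probability at least $\eta=\eta(b,u)>0$ that all of $\mathcal C_a\cup\mathcal C_{a+1}$ is occupied one time unit later. Suitable branch marks, and no move marks, on a bounded subtree suffice. For $a=H$, we instead require that $\mathcal C_H$ is fully occupied and that a seed at $v_H$ is met.
3. Apply the strong Markov property at the first such success in $(\tau,2\tau]$. Each node of the filled sets then has a hold until time $3\tau$ with probability at least $p$, independently.

By a Chernoff bound for the last step, the failure probability is at most
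$$(1-p/2)^{pM/2}+(1-\eta)^{p\tau/2}+2e^{-pM/8}.$$
Choosing first $b$ and then $\tau_0$ proves the claim.

Given the past, the success events of the columns during one period of length $3\tau$ are $1$-dependent, where dry columns are counted as successes. By [13], a $1$-dependent sequence of events, each of probability at least $1-\varepsilon$, dominates an independent Bernoulli sequence whose parameter tends to $1$ as $\varepsilon\to0$. We apply this period by period, with $\varepsilon$ small. Starting from one wet column, the wet columns then contain the cluster of a supercritical independent oriented bond percolation, with bonds from $(a,m)$ to $(a,m+1)$ and $(a+1,m+1)$.

Such a cluster survives forever with positive probability. By [14, Secs. 11–12], each of the following events has probability at most $Ce^{-cm}$:

- the cluster survives $m$ periods but eventually dies;
- the cluster survives $m$ periods and then has no site at least $m/2$ columns to the right of its start.

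To start a cluster, take any node $y\in\xi$ and a path from a leaf to the root through $y$. Put $a=\max\{\operatorname{height}(y),r_0+b+1\}$. With probability at least $e^{-Cr_0}$, column $a$ is wet after time $r_0+b+2$. For this it suffices to climb at most $r_0+b+1$ links and then fill $\mathcal C_a$, or meet a seed if $a>H$. If this fails, or if the cluster later dies, start again from any node of $\xi$, which is never empty.

Put $\Lambda=\tau+e^{C'r_0}$, with $C'$ a large constant. The starting time of the first surviving cluster is a sum of a geometric number of durations, each with a uniform conditional exponential tail on scale $\Lambda$. It therefore has such a tail itself. For $m\ge2h+2$, a cluster that has advanced $m/2$ columns has passed column $H$, so a seed has been met. Hence
$$\mathbb P[S_i>4\Lambda m]\le Ce^{-cm}\qquad(m\ge2h+2).$$
A union bound over $i$, together with $\ln n=O(h)$, gives $\mathbb E[T]\le C\Lambda h$. ∎

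## References

[1] E. Lieberman, C. Hauert, and M. A. Nowak, "Evolutionary dynamics on graphs," *Nature*, vol. 433, 2005.

[2] T. Williams and R. Bjerknes, "Stochastic model for abnormal clone spread through epithelial basal layer," *Nature*, vol. 236, 1972.

[3] M. Bramson and D. Griffeath, "On the Williams–Bjerknes tumour growth model I," *Ann. Probab.*, vol. 9, 1981.

[4] P. Berenbrink, G. Giakkoupis, A.-M. Kermarrec, and F. Mallmann-Trenn, "Bounds on the voter model in dynamic networks," arXiv:1603.01895, 2016.

[5] L. Durocher, P. Karras, A. Pavlogiannis, and J. Tkadlec, "Invasion dynamics in the biased voter process," arXiv:2201.08207, 2022.

[6] L. Zino, G. Como, and F. Fagnani, "Fast spread in controlled evolutionary dynamics," *IEEE Trans. Control Netw. Syst.*, vol. 10, no. 3, 2023. Statement numbers refer to arXiv:1910.04718.

[7] O. Louidor, R. J. Tessler, and A. Vandenberg-Rodes, "The Williams–Bjerknes model on regular trees," *Ann. Appl. Probab.*, vol. 24, 2014. Statement numbers refer to arXiv:1211.5694.

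[8] T. M. Liggett, *Stochastic Interacting Systems: Contact, Voter and Exclusion Processes*. Springer, 1999, Part I, Sec. 4.

[9] S. P. Lalley, "Growth profile and invariant measures for the weakly supercritical contact process on a homogeneous tree," *Ann. Probab.*, vol. 27, 1999.

[10] M. Salzano and R. H. Schonmann, "A new proof that for the contact process on homogeneous trees local survival implies complete convergence," *Ann. Probab.*, vol. 26, 1998.

[11] J. Hermon, "Frogs on trees?" *Electron. J. Probab.*, vol. 23, no. 17, 2018.

[12] C. Hoffman, T. Johnson, and M. Junge, "Cover time for the frog model on trees," *Forum Math. Sigma*, vol. 7, 2019.

[13] T. M. Liggett, R. H. Schonmann, and A. M. Stacey, "Domination by product measures," *Ann. Probab.*, vol. 25, 1997.

[14] R. Durrett, "Oriented percolation in two dimensions," *Ann. Probab.*, vol. 12, 1984.
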